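\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\xb}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Optimality of Subspace Transfer for High-Dimensional Linear Perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In transfer learning, a target task receives a summary of the data of a related source task. We ask which summary of a given size is best, for two linear perceptrons in dimension $p$ with Gaussian features. The summary is an arbitrary message of $\kappa p^2$ nats, and the target may use it in any way. For noiseless source labels, we obtain the least possible generalization error at every budget $\kappa>0$ as an explicit scalar formula. It is attained by sending the source weights and a single subspace, so that the optimal weighting matrix has only two eigenvalues. For every noise level, we find the exact first-order gain at small budgets, and a phase transition in the kind of information that should be sent. Above a critical task similarity, the source should name a few directions for the target to protect. Below it, the source should name a few directions for the target to retrain.
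\end{abstract}

\section{Introduction}
A transfer learning method has to choose what to keep from the source task. Common choices are the weights, a curvature matrix \cite{ewc}, a subspace of important directions \cite{gpm}, or some of the samples. Dhifallah and Lu \cite{DL} analyzed two methods for a pair of perceptrons. \emph{Hard transfer} freezes a random fraction $\delta$ of the weights. \emph{Soft transfer} penalizes the distance to the source weights through a weighting matrix. They computed the error of both methods, asked what information should be transferred, and raised the possibility of designing the best weighting matrix.

We study this question with no restriction on the method, fixing only the size of what is transferred. For a noiseless source, the best method turns out to combine the two formulations of \cite{DL}. It selects a subspace of dimension $\delta p$, and it uses one penalty strength inside the subspace and another outside.

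\subsection{Models and Learning Formulations}
The source and the target observe $n_s$ and $n_t$ samples with labels
\begin{equation}
y_{s,i}=a_{s,i}^\top\xi_s+\sigma_s z_{s,i},\qquad y_{t,i}=a_{t,i}^\top\xi_t+\sigma_t z_{t,i}.
\end{equation}
The teacher vectors $\xi_s,\xi_t\in\mathbb R^p$ have similarity $\rho$, and $\sigma_s,\sigma_t\ge0$.

A \emph{transfer scheme with budget $\kappa$} is a pair of measurable maps. The encoder turns the source data into a message $M$ that takes at most $e^{\kappa p^2}$ values. The decoder turns $M$ and the target data into a vector $\widehat w_t$. The optimal generalization error is
\begin{equation}
\cE_p(\kappa)=\inf_{\text{schemes}}\ \E\norm{\widehat w_t-\xi_t}^2 .
\end{equation}
We allow private and shared randomness. This does not change $\cE_p(\kappa)$, since the best realization can be fixed. The scale $p^2$ is that of the source data set, so $\kappa$ interpolates between sending a few vectors and sending everything.

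One particular scheme is \emph{subspace transfer}. Its message is a vector $w_0$ and an orthogonal projection $\Pi$ of rank $(\delta+o(1))p$. Its decoder is
\begin{equation}\label{sub}
\widehat w_t=\argmin_w\ \frac1p\sum_{i=1}^{n_t}(y_{t,i}-a_{t,i}^\top w)^2
+\frac{\sigma_t^2}{c_1}\norm{\Pi(w-w_0)}^2+\frac{\sigma_t^2}{c_2}\norm{(I-\Pi)(w-w_0)}^2,
\end{equation}
with constants $0<c_1\le c_2$. The case $\sigma_t=0$ is understood as a limit. Following \cite{DL}, we call $\delta$ the \emph{transfer rate}. A random coordinate projection with $c_1\to0$ gives the constraint of hard transfer. Here $\Pi$ will depend on the source data.

\subsection{Main Contributions}
\subsubsection{Precise Asymptotic Analysis}
For $\sigma_s=0$, Theorem~\ref{main} gives the limit of $\cE_p(\kappa)$ for every $\kappa>0$ and shows that subspace transfer attains it. Stored samples, sketches, graded curvature matrices and nonlinear decoders cannot do better at the same budget.

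The main step is an extremal property of random projections (Proposition~\ref{two}). A message can leave the target with any of infinitely many spectral profiles of uncertainty. We prove that a profile with two levels is always optimal.

\subsubsection{Phase Transitions}
For every $\sigma_s\ge0$, Theorem~\ref{small} gives the exact slope of the optimal error at $\kappa=0$. Away from a single value $\rho_c$ of the similarity, the slope is attained by a low-rank change of the weighting matrix, whose sign flips at $\rho_c$. Write $\alpha_s=\lim n_s/p$ and $\alpha_t=\lim n_t/p$. If both tasks are noiseless and $1/2<\alpha_s<1$, the optimal transfer rate satisfies
\begin{equation}\label{rhoc}
\lim_{\kappa\to0}\delta^\star(\kappa)=\begin{cases}0,&\rho>\rho_c,\\ 1,&\rho<\rho_c,\end{cases}
\qquad
\rho_c^2=\min\Big\{1,\ \frac{2(2\alpha_s-1)}{\alpha_s\,[\,3\alpha_t(1-\alpha_s)+2(2\alpha_s-1)\,]}\Big\}.
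\end{equation}
For example, $\alpha_s=0.6$ and $\alpha_t=0.5$ give $\rho_c^2=2/3$.

\subsection{Related Work}
Sharp analyses of transfer learning treat specified estimators \cite{DL,dar,gerace,ghane}. Ridge-based transfer attains minimax exponents in certain regimes \cite{mondelli}, and the tradeoff between memory and error has been studied within the class of quadratic penalties \cite{liwu}. For unrestricted algorithms, the closest results are quadratic memory and communication lower bounds for linear regression \cite{dagan,sharan,oai}. These concern the order of the resources needed. They do not give the error at a given budget or the form of the best message. The two sides of \eqref{rhoc} resemble two practices: protecting a small subspace \cite{gpm}, and fine-tuning within a small subspace \cite{intrinsic}.

On the technical side, Belinschi, Guionnet and Huang \cite{bgh} proved a large deviation principle for the diagonal of a randomly rotated matrix. Their rate function is a supremum over probability measures involving limits of spherical integrals. Proposition~\ref{two} solves the associated extremal problem for projections, by an argument that does not use their formula. Discrete optimizers are familiar in scalar rate-distortion theory \cite{rose}, and quantization of subspaces is studied in \cite{dai}. Lemma~\ref{jac} is a log-gas computation of the kind in \cite{gw,vivo}. Lemma~\ref{red} combines Maurey's sampling argument \cite{maurey} with rejection sampling \cite{harsha}. Posterior samples are also used as an analytical device in \cite{oai}.

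\subsection{Organization}
Section~\ref{s:ass} lists the assumptions. Section~\ref{s:main} gives the optimal error at all budgets, and Section~\ref{s:small} treats small budgets and the phase transition. The proofs are in Section~\ref{s:tech}, except for one computation placed in the Appendix. Section~\ref{s:con} states what remains open.

\section{Technical Assumptions}\label{s:ass}
The following assumptions are in force throughout.
\begin{assump}[Gaussian Model]
The feature vectors and noise variables are standard Gaussian. We have $\xi_t=\rho\xi_s+\sqrt{1-\rho^2}\,\xi_r$ with $\xi_s,\xi_r\sim\cN(0,I/p)$. The features, the noises, $\xi_s$ and $\xi_r$ are independent.
\end{assump}
\begin{assump}[High-dimensional Asymptotic]
As $p\to\infty$, $n_s/p\to\alpha_s>0$ and $n_t/p\to\alpha_t>0$. The parameters $\rho\in(0,1)$, $\sigma_s$ and $\sigma_t$ are fixed. Both parties know all the parameters.
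\end{assump}
\begin{assump}[Nondegeneracy]
If $\sigma_s=0$ then $\alpha_s<1$. If $\sigma_t=0$ then $\alpha_t<1$.
\end{assump}
The last assumption excludes a teacher that is determined by its own data.

Let $A_s$ and $A_t$ have rows $a_{s,i}^\top/\sqrt p$ and $a_{t,i}^\top/\sqrt p$, and put $\theta=\sqrt p\,\xi_t$. Given the source data, $\theta\sim\cN(\bar\theta,C)$, where
\begin{equation}
\bar\theta=\rho A_s^\top(A_sA_s^\top+\sigma_s^2I)^{-1}y_s,\qquad C=I-\rho^2X,\qquad X=A_s^\top(A_sA_s^\top+\sigma_s^2I)^{-1}A_s .
\end{equation}
The matrix $0\preceq X\preceq I$ records how well the source knows each direction. Its law is invariant under orthogonal conjugation. Its spectral law converges to a measure $\mu$ with mean $\xb$ and variance $v>0$. Its extreme eigenvalues converge to the extreme points $e_-<e_+$ of the support of $\mu$ \cite{bs}. If $\sigma_s=0$, then $X$ is a uniform projection of rank $n_s$, and $\xb=\alpha_s$.

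Let $\cT_p$ be the set of matrices $0\preceq X\preceq I$ whose spectral law (in L\'evy distance) and extreme eigenvalues are within $\eps_p$ of these limits. We let $\eps_p\to0$ slowly enough that $\PP(X\in\cT_p)\to1$.

A probability measure $\nu$ is a \emph{$\kappa$-feasible profile} if, along a subsequence, it is the limiting spectral law of $\E_{Q_p}X$ for some laws $Q_p$ on $\cT_p$ whose density with respect to the law of $X$ is at most $e^{(\kappa+o(1))p^2}$. One should think of $Q_p$ as the law of $X$ given the message. A feasible profile has mean $\xb$ and is supported in $[e_-,e_+]$.

\section{Sharp Asymptotic Analysis at All Budgets}\label{s:main}
We first attach an error to each profile. Let
\[
f_s(x)=\frac{1-\rho^2x}{1+s(1-\rho^2x)},\qquad s(m)=\frac{\alpha_t}{\sigma_t^2+m}.
\]
For a probability measure $\nu$ on $[0,1]$, define $m(\nu)$ as the positive solution of
\begin{equation}\label{mdef}
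m=\int f_{s(m)}\,d\nu .
\end{equation}
The ratio $f_{s(m)}(x)/m$ decreases strictly in $m$, from a value above one to zero. Hence the solution exists, is unique, and is weakly continuous in $\nu$. Moreover,
\begin{equation}\label{order}
m(\nu)\le m\iff\int f_{s(m)}\,d\nu\le m .
\end{equation}

For $0<\delta<1$, let $\nu[\delta,\omega]$ put mass $\delta$ at $\omega/\delta$ and mass $1-\delta$ at $(\xb-\omega)/(1-\delta)$. This is the profile of a subspace whose overlap $\Tr(\Pi X)/p$ equals $\omega$. Since $f_s$ is concave, $m(\nu[\delta,\omega])$ is nonincreasing in $\omega\ge\xb\delta$.

Now let $\sigma_s=0$, and define
\begin{align}
\omega_\delta(t)&=\frac{\alpha_s+\delta}{2}-\frac1{4t}\,\inf_{y>0}\Big\{(ty-1)^2+t^2y+\frac{(\alpha_s-\delta)^2}{y}-\frac{(1-\alpha_s-\delta)^2}{1+y}\Big\},\label{omega}\\
\Omega_\delta(\kappa)&=\inf_{t>0}\ \frac1t\Big(2\kappa+\int_0^t\omega_\delta(t')\,dt'\Big).\label{Omega}
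\end{align}
The number $\Omega_\delta(\kappa)$ is the largest overlap that the budget can buy. Set $\nu_{\delta,\kappa}=\nu[\delta,\Omega_\delta(\kappa)]$. For $\delta\in\{0,1\}$, let $\nu_{\delta,\kappa}$ be the point mass at $\alpha_s$.

\begin{theo}[Optimality of Subspace Transfer]\label{main}
Let $\sigma_s=0$. For every $\kappa>0$,
\begin{equation}\label{formula}
\lim_{p\to\infty}\cE_p(\kappa)=\min_{0\le\delta\le1}m(\nu_{\delta,\kappa}).
\end{equation}
The limit is attained by subspace transfer, at any rate $\delta^\star(\kappa)$ that minimizes the right-hand side.
\end{theo}

\begin{rem}
In the optimal scheme, $w_0$ is a rounding of $\bar\theta/\sqrt p$, which is $\rho$ times the minimum-norm source solution. The projection $\Pi$ is the element of a fixed codebook that overlaps most with the span of the source features. Formula \eqref{Omega} is sometimes elementary. For $\alpha_s=\delta=1/2$, it equals $\frac14+\frac12\sqrt\kappa$ when $\kappa\le\frac1{16}$, and $\frac12-\frac18e^{1/2-8\kappa}$ otherwise.
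\end{rem}

\section{Sharp Asymptotic Analysis at Small Budgets}\label{s:small}
\subsection{Asymptotic Predictions}
In this section $\sigma_s\ge0$ is arbitrary. For $e_-<x<e_+$, let
\begin{equation}\label{J}
J(x)=\sup_{z\notin[e_-,e_+]}\int\log\frac{z-\lambda}{z-x}\,d\mu(\lambda).
\end{equation}
Naming one unit vector $u$ with $u^\top Xu\approx x$ costs $pJ(x)/2$ nats. Let $m_0$ be the value of $m(\cdot)$ at the point mass at $\xb$. Put $s_0=s(m_0)$, $c_0=1-\rho^2\xb$, and
\begin{equation}
\beta=\frac{\rho^2s_0}{1+s_0c_0},\qquad
\Gamma=\frac{\rho^4s_0}{(1+s_0c_0)^3\,(1-m_0^2s_0^2/\alpha_t)},\qquad
\Lambda(x)=\frac{[1-\beta(x-\xb)]\,J(x)}{(x-\xb)^2}.
\end{equation}
We have $\Gamma>0$, because $m_0s_0<1$ and $m_0s_0\le\alpha_t$. With $\Lambda(\xb)=1/(2v)$, the function $\Lambda$ is continuous and positive, and it diverges at $e_\pm$. Let $\Lambda^\star$ be its minimum and $\cX$ its set of minimizers.

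\begin{theo}[First-order Gain]\label{small}
As $\kappa\to0$, both $\liminf_p\cE_p(\kappa)$ and $\limsup_p\cE_p(\kappa)$ equal
\begin{equation}\label{slope}
m_0-\frac{2\Gamma}{\Lambda^\star}\,\kappa+o(\kappa).
\end{equation}
\begin{itemize}
\item[(a)] Let $x^\star\in\cX$. If $x^\star>\xb$, subspace transfer attains \eqref{slope} with $\delta\sim2\kappa/J(x^\star)$. If $x^\star<\xb$, it does so with $1-\delta\sim2\kappa/J(x^\star)$.
\item[(b)] Let $\nu_\kappa$ be $\kappa$-feasible profiles such that $m(\nu_\kappa)$ equals \eqref{slope}. Then $\int_{x\notin\mathcal U}(x-\xb)^2d\nu_\kappa=o(\kappa)$ for every neighborhood $\mathcal U$ of $\cX$.
\end{itemize}
\end{theo}
By (b), spreading a small budget thinly over all directions is strictly suboptimal unless $\xb\in\cX$.

\subsection{Phase Transitions}
\begin{prop}[Protect or Retrain]\label{phase}
There is a threshold $\rho_c\in[0,1]$ such that $\cX\subset(\xb,e_+)$ for $\rho>\rho_c$, and $\cX\subset(e_-,\xb)$ for $\rho<\rho_c$. If $\sigma_s=0$, then $\cX$ is a single point, and every choice of minimizers in \eqref{formula} satisfies
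\begin{equation}\label{chi}
\lim_{\kappa\to0}\delta^\star(\kappa)=\begin{cases}0,&\beta>\chi,\\1,&\beta<\chi,\end{cases}
\qquad\text{where}\quad\chi=\frac{2(2\alpha_s-1)}{3\alpha_s(1-\alpha_s)}.
\end{equation}
\end{prop}
Above the threshold, the message names a few directions that the source knows unusually well, and the target penalizes them more. Below it, the message names a few directions that the source knows unusually badly, and the target penalizes them less. When $\sigma_t=0$ we have $\beta=\rho^2\alpha_t/(1-\rho^2\alpha_s)$, which turns \eqref{chi} into \eqref{rhoc}. A noiseless source with $\alpha_s\le1/2$ is always in the first regime.

\section{Technical Details}\label{s:tech}
\subsection{Technical Tools}
\subsubsection{Linear Estimators}
Write $A=A_t$ and $\ell(L,K)=\Tr[(I-LA)K(I-LA)^\top]+\sigma_t^2\Tr LL^\top$. This is the risk of $\bar\theta+L(y_t-A\bar\theta)$ when $\theta-\bar\theta$ has second moment $K$. It is affine in $K$, and it is minimized by $L_K=KA^\top(AKA^\top+\sigma_t^2I)^{-1}$. Put $r(K)=\E_A\ell(L_K,K)/p$. Uniformly over $0\preceq Y\preceq I$, with spectral law $\nu_Y$,
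\begin{equation}\label{mp}
r(I-\rho^2Y)=m(\nu_Y)+o(1).
\end{equation}
For $\sigma_t>0$ and convergent $\nu_Y$, this is the Marchenko--Pastur equation for $p^{-1}\Tr(K^{-1}+A^\top A/\sigma_t^2)^{-1}$ \cite{bs}. The case $\sigma_t=0$ follows by letting $\sigma_t\to0$, since the smallest eigenvalue of $AA^\top$ then has a positive limit. Uniformity follows by passing to subsequences.

\subsubsection{Rotation Identity}
Let $X$ be a bounded symmetric random matrix with a conjugation-invariant law. Let $S=\text{const}+\sum_ib_iX_{ii}$ and $h\in C^1$. For $i\neq j$,
\begin{equation}\label{ward}
\E[h(S)(X_{ii}-X_{jj})]=2(b_i-b_j)\,\E[h'(S)X_{ij}^2].
\end{equation}
Indeed, rotation in the $(i,j)$ plane moves $(X_{ii},X_{jj},X_{ij})$ at velocity $(2X_{ij},-2X_{ij},X_{jj}-X_{ii})$, and it leaves $\E[h(S)X_{ij}]$ unchanged.

\subsubsection{Concentration}
A function of a Haar matrix in $SO(p)$ that is $k$-Lipschitz in the Frobenius norm is sub-Gaussian about its mean, with variance proxy $O(k^2/p)$ \cite{meckes}.

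\subsubsection{One Random Direction}
We use the following result of Guionnet and Ma\"ida \cite{gm}. Suppose that symmetric $N\times N$ matrices $X_N$ have spectral laws tending to $\mu$ and extreme eigenvalues tending to $e_\pm$. For a uniform unit vector $u$, the variable $u^\top X_Nu$ satisfies a large deviation principle with speed $N$ and rate $J/2$, infinite outside $(e_-,e_+)$. The derivative $J'$ is the inverse of the $R$-transform of $\mu$, continued by $1/(e_\pm-x)$. Thus $J$ is convex and $C^1$, diverges at $e_\pm$, and is analytic near $\xb$ with $J(x)\sim(x-\xb)^2/(2v)$.

Let $J^\circ(b)=\sup_x[b(x-\xb)-J(x)]=vb^2/2+O(|b|^3)$. Let $X\in\cT_p$, and let $u$ be uniform on the unit sphere of any subspace of codimension at most $\eps'p$. By eigenvalue interlacing, the cited result applies to the compressions of $X$ whenever $p\to\infty$ and $\eps'\to0$. In this limit, uniformly in $X$, in the subspace, and in bounded $b$,
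\begin{equation}\label{rank1}
\frac2p\log\E\,e^{\frac p2b(u^\top Xu-\xb)}=J^\circ(b)+o(1),\qquad
\frac2p\log\PP(u^\top Xu\ge x)=-J(x)+o(1).
\end{equation}
Here $x\in(\xb,e_+)$ is fixed. The lower tail behaves in the same way.

\subsubsection{One Random Subspace}
The next lemma is proved in the Appendix.
\begin{lema}[Overlap of Two Subspaces]\label{jac}
Let $P$ be a uniform projection of rank $n_s$, where $\alpha_s<1$. Let $\Pi$ be a fixed projection of rank $(\delta+o(1))p$, where $0<\delta<1$. Then $\Tr(\Pi P)/p$ satisfies a large deviation principle with speed $p^2$ and a convex rate $I_\delta$. We have $I_\delta(\alpha_s\delta)=0$ and $\Omega_\delta(\kappa)=\max\{\omega:I_\delta(\omega)\le\kappa\}$. The map $(\delta,\kappa)\mapsto\nu_{\delta,\kappa}$ is continuous on $[0,1]\times(0,\infty)$.
\end{lema}

\subsection{From Transfer Schemes to Profiles}
\begin{lema}[Lower Bound]\label{red}
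We have $\liminf_p\cE_p(\kappa)\ge\inf\{m(\nu):\nu\text{ is $\kappa$-feasible}\}$.
\end{lema}
\begin{IEEEproof}
Fix a scheme with error $\cE$, and let $\widehat\theta(M,A,y_t)$ be its estimate of $\theta$. We may take $\widehat\theta$ to be the conditional mean, so $\E\norm{\widehat\theta}^2\le p$. Write $y_t=H\zeta$, with $\zeta=(\theta,z_t)$ and $H=[A,\sigma_tI]$.

Condition on the source data, $M$ and $A$. Then $\zeta\sim\cN(\bar\zeta,\Sigma)$, where $\bar\zeta=(\bar\theta,0)$ and $\Sigma=\operatorname{diag}(C,I)$. With $\tau^2=(1-\rho^2)/2$, we have $2\tau^2I\preceq\Sigma\preceq I$. So we can write $\zeta=V+\tau N$, with independent $V\sim\cN(\bar\zeta,\Sigma-\tau^2I)$ and $N\sim\cN(0,I)$. Define
\[
G(V)=\tau^{-1}\,\E_N\big[\widehat\theta(M,A,H(V+\tau N))\,N^\top\big].
\]
Bessel's inequality gives $\norm{G(V)}_F^2\le\tau^{-2}\E_N\norm{\widehat\theta}^2$. Also, $G(V)$ vanishes on $\ker H$.

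Let $\bar G=\E_VG(V)$. Since $\E[N\mid\zeta]=\tau\Sigma^{-1}(\zeta-\bar\zeta)$, we have $\bar G=\E[\widehat\theta(\zeta-\bar\zeta)^\top]\Sigma^{-1}$. Thus $\bar G(\zeta-\bar\zeta)$ is the $L^2$ projection of $\widehat\theta$ onto the centered linear functions of $\zeta$. The projection of $\theta$ is $\theta-\bar\theta$, and projection does not increase distance.

Let $\widehat G$ be the average of $G$ over $k$ conditionally independent copies $V_1,\dots,V_k$ of $V$. Then $\widehat G=LH$, where $L$ is a function of $(M,V_1,\dots,V_k,A)$. Removing the conditioning gives
\begin{equation}\label{maurey}
\frac1p\,\E\,\ell(L,C)=\frac1p\,\E\norm{\widehat G(\zeta-\bar\zeta)-(\theta-\bar\theta)}^2\le\cE+\frac1{k\tau^2}.
\end{equation}

The vectors $V_j$ are cheap to send. Their conditional density with respect to $\cN(0,2I)$ is at most $(2/\tau^2)^{(p+n_t)/2}e^{\norm{\bar\theta}^2/2}$, and $\PP(\norm{\bar\theta}^2>2p)\to0$. The source can therefore draw them exactly by rejection sampling from $k$ shared lists. With probability $1-o(1)$, all the accepted indices are at most $e^{O(p)}$. Let $T$ consist of $M$ and the indices in that case, and of a failure symbol otherwise. Then $T$ takes at most $e^{\kappa p^2+O(kp)}$ values.

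Outside failure, $L$ is determined by $T$, the lists and $A$. Since $A$ is independent of $(C,T)$ and the lists, we may replace $C$ in $\ell(L,C)$ by its conditional mean. Minimizing over $L$ and fixing the best lists, we get
\[
\E\,r(\E[C\mid T])\le\cE+1/(k\tau^2)+o(1).
\]
Discard the values of $T$ with probability below $e^{-\kappa p^2-p^{3/2}}$. Also discard those with $\PP(X\notin\cT_p\mid T)>\PP(X\notin\cT_p)^{1/2}$. The discarded values have total probability $o(1)$, so one of the remaining values satisfies the same bound on $r$. Let $Q_p$ be the law of $X$ given this value and given $X\in\cT_p$. By \eqref{mp}, a subsequence yields a feasible $\nu$ with $m(\nu)\le\liminf_p\cE_p(\kappa)+1/(k\tau^2)$. Let $k\to\infty$.
\end{IEEEproof}

\begin{lema}[Subspace Codes]\label{code}
Let $\Pi$ be a uniform projection of rank $(\delta+o(1))p$, with $0<\delta<1$. Let $\omega\ge\xb\delta$ and $\kappa'<\kappa$. Suppose that $\PP_\Pi(\Tr\Pi X\ge\omega p)\ge e^{-\kappa'p^2}$ for all $X\in\cT_p$ in the support of the law of $X$, and all large $p$. Then subspace transfer with budget $\kappa$ attains error at most $m(\nu[\delta,\omega])+o(1)$.
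\end{lema}
\begin{IEEEproof}
Draw $\lceil e^{(\kappa+\kappa')p^2/2}\rceil$ shared independent projections, and send the one that maximizes $\Tr\Pi X$. Its overlap is at least $\omega$ with probability $1-o(1)$. The law of $(X,\Pi)$ is invariant under simultaneous conjugation. Hence $\E[X\mid\Pi]=x_1\Pi+x_2(I-\Pi)$ for constants with $\liminf\delta x_1\ge\omega$.

Take $c_i=1-\rho^2x_i$ and $w_0=\bar\theta/\sqrt p$. Then \eqref{sub} is the linear estimator $L_K$ for $K=\E[C\mid\Pi]$, and its error is $r(K)$. Apply \eqref{mp} and the monotonicity in $\omega$.

Finally, round $w_0$ to accuracy $1/p$, sending $0$ if $\norm{w_0}^2>2$. This costs $O(p\log p)$ nats. It changes the error by $o(1)$, because $\norm{I-L_KA}\le(1-\rho^2)^{-1/2}$.
\end{IEEEproof}

\subsection{Two Levels Are Optimal}
In this part $\sigma_s=0$, and we write $P$ for the projection $X$.
\begin{prop}[Extremal Profiles]\label{two}
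Let $g\in C^3[0,1]$ with $g''>0$. Put
\[
D(x,y)=\frac{x-y}{g'(x)-g'(y)},\qquad D(x,x)=\frac1{g''(x)},
\]
and suppose that $D(\cdot,y)$ is convex for every $y$. For $\kappa>0$, every $\kappa$-feasible profile $\nu$ satisfies
\[
\int g\,d\nu\le g^\star(\kappa):=\max_{0\le\delta\le1}\int g\,d\nu_{\delta,\kappa}.
\]
\end{prop}
The proof maximizes a smoothed tail probability over all profiles. The identity $P^2=P$ then produces a strictly concave function that is nonpositive on the support of the maximizer and nonnegative somewhere in each gap. This leaves room for only two atoms.

\subsubsection{Formulating the Auxiliary Problem}
Fix $\kappa'>\kappa$ and $0<\eta<\kappa'-\kappa$. Let $\Psi(l)=-\exp\{-N(l-g^\star(\kappa')-\eta)\}$, with $N$ so large that
\begin{equation}\label{Psi}
\Psi(g^\star(\kappa'))\le-\kappa',\qquad\Psi(g^\star(\kappa')+2\eta)\ge-\eta .
\end{equation}
For $x\in[0,1]^p$, define
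\[
S_x=\sum_{i=1}^p\big[g(x_i)+g'(x_i)(P_{ii}-x_i)\big],\qquad\Theta(S)=e^{p^2\Psi(S/p)},\qquad Z(x)=\E\,\Theta(S_x).
\]
The ratio $S_x/p$ is uniformly bounded. On its range $\Theta\le1$, and $\Theta',\Theta''>0$ for large $p$. We will prove that
\begin{equation}\label{goal}
\limsup_{p\to\infty}\ p^{-2}\log\max_xZ(x)\le-\kappa'.
\end{equation}

This implies the proposition. Let the laws $Q_p$ realize a feasible $\nu$. After a rotation, $\E_{Q_p}P=\operatorname{diag}(x)$, so $\E_{Q_p}S_x=\sum_ig(x_i)$. By Markov's inequality, \eqref{Psi} and \eqref{goal},
\[
Q_p\big(S_x/p\ge g^\star(\kappa')+2\eta\big)\le e^{(\kappa+\eta-\kappa'+o(1))p^2}\to0 .
\]
Thus $\int g\,d\nu\le g^\star(\kappa')+2\eta$. Let $\eta\to0$ and $\kappa'\downarrow\kappa$, using the continuity in Lemma~\ref{jac}.

From now on, $x$ is a maximizer of $Z$. Pass to a subsequence that attains the upper limit in \eqref{goal}, and along which the empirical law of the $x_i$ converges to a measure $\pi$. Put $l=\int g\,d\pi$ and $t=2\Psi'(l)>0$. Define
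\begin{equation}
\psi(z)=tz(1-z)-\int D(z,y)\,d\pi(y),\qquad 0\le z\le1 .
\end{equation}
By the assumption on $D$, the function $\psi$ is strictly concave.

\subsubsection{Concentration of the Diagonal}
Let $\PP^*$ have density $\Theta(S_x)/Z(x)$. We claim that for each $\eps>0$ there is $c_\eps>0$ such that, for large $p$,
\begin{equation}\label{conc}
\PP^*\Big(\sum_i(P_{ii}-x_i)^2\ge\eps p\Big)\le e^{-c_\eps p^2}.
\end{equation}
Strong convexity gives $\sum_ig(P_{ii})\ge S_x+c\sum_i(P_{ii}-x_i)^2$ for some $c>0$. Round each $P_{ii}$ to a fine grid that depends only on $\eps$ and $g$. This gives a point $x'$ with $S_{x'}\ge\sum_ig(P_{ii})-c\eps p/2$. On the event in \eqref{conc}, we have $S_{x'}\ge S_x+c\eps p/2$. Since $\Psi'$ is bounded below, $\Theta(S_x)\le e^{-2c_\eps p^2}\Theta(S_{x'})$ on that event. There are $e^{O(p)}$ grid points, and each satisfies $Z(x')\le Z(x)$. Summing over them proves \eqref{conc}.

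It follows that $\pi$ has mean $\alpha_s$. It also follows that, in $\PP^*$-probability,
\begin{equation}\label{ratios}
\frac{S_x}p\to l,\qquad\frac{\Theta'(S_x)}{p\,\Theta(S_x)}\to\frac t2,\qquad\frac{\Theta''(S_x)}{p^2\,\Theta(S_x)}\to\frac{t^2}4 .
\end{equation}
All three quantities are bounded.

\subsubsection{An Inequality on the Support}
We have $\partial_iZ=g''(x_i)\,\E[\Theta'(S_x)(P_{ii}-x_i)]$. This is positive at $x_i=0$ and negative at $x_i=1$. Hence the maximizer is interior, and
\begin{equation}\label{foc}
\E[\Theta'(S_x)(P_{ii}-x_i)]=0\quad\text{for all }i .
\end{equation}
For $i\ne j$, let $D_{ij}=2\,\E[\Theta''(S_x)P_{ij}^2]/\E[\Theta'(S_x)]\ge0$. If $x_i\ne x_j$, then \eqref{ward} with $h=\Theta'$, together with \eqref{foc}, gives $D_{ij}=D(x_i,x_j)$.

If $x_i=x_j$, then $S_x$ is invariant under rotations of the $(i,j)$ plane. Rotation by $45^\circ$ shows that $\E[\Theta''(S_x)(P_{ii}-P_{jj})^2]=4\,\E[\Theta''(S_x)P_{ij}^2]$. Using \eqref{foc}, the second-order condition becomes
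\[
0\ge(\partial_i-\partial_j)^2Z=4g''(x_i)^2\,\E[\Theta''(S_x)P_{ij}^2]-2g''(x_i)\,\E[\Theta'(S_x)].
\]
In this case, therefore, $0\le D_{ij}\le D(x_i,x_i)$.

Since $P^2=P$, we have $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$. By \eqref{ratios}, uniformly in $i$,
\[
\frac1p\sum_{j\ne i}D_{ij}=t\,\E^*[P_{ii}(1-P_{ii})]+o(1).
\]
Let $z\in\operatorname{supp}\pi$. Every neighborhood of $z$ contains a positive fraction of the $x_i$. By \eqref{conc}, we can choose $i=i(p)$ such that $x_i\to z$ and $\E^*(P_{ii}-x_i)^2\to0$. The fraction of indices $j$ with $x_j=x_i$ is at most $\pi(\{z\})+o(1)$. Taking the limit gives
\begin{equation}\label{supp}
-\pi(\{z\})\,D(z,z)\le\psi(z)\le0\qquad\text{for all }z\in\operatorname{supp}\pi .
\end{equation}

\subsubsection{An Inequality in the Gaps}
Let $z_-<z_+$ be atoms of $\pi$ with no mass strictly between them. We claim that
\begin{equation}\label{gap}
\psi(z)\ge0\quad\text{for some }z\in(z_-,z_+).
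\end{equation}
The function $k(z)=\int d\pi(y)/(g'(z)-g'(y))$ is continuous on the gap. It tends to $+\infty$ at $z_-$ and to $-\infty$ at $z_+$. Choose $z$ in the gap with $k(z)=t(1-2z)$.

Let $x'$ be $x$ with its first coordinate replaced by $z$, and let $\PP'$ have density $\Theta(S_{x'})/Z(x')$. Since $S_{x'}-S_x=O(1)$, we have $d\PP'/d\PP^*\le e^{O(p)}$. Hence \eqref{conc} still holds under $\PP'$, with a smaller constant. So does \eqref{ratios}, with $S_{x'}$ in place of $S_x$. Along a further subsequence, $\E'P_{11}$ converges to some $q$.

Apply \eqref{ward} at $x'$, with $h=\Theta'$, to the pairs $(1,j)$ for which $|x_j-z|\ge\frac12\min(z-z_-,z_+-z)$. This omits only $o(p)$ indices. Divide each identity by $g'(z)-g'(x_j)$ and sum over $j$. The bound $\sum_jP_{1j}^2\le P_{11}(1-P_{11})$ and Jensen's inequality give
\[
tq(1-q)\ge\int\frac{q-y}{g'(z)-g'(y)}\,d\pi(y)=\int D(z,y)\,d\pi(y)+(q-z)k(z).
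\]
The left side equals $tz(1-z)+t(1-2z)(q-z)-t(q-z)^2$. The linear terms cancel by the choice of $z$. Thus $\psi(z)\ge t(q-z)^2\ge0$, which proves \eqref{gap}.

\subsubsection{Counting the Atoms}
By \eqref{supp}, each support point with $\psi<0$ is an atom, and a compact subset of $\{\psi<0\}$ contains finitely many of them. The set $\{\psi<0\}$ consists of at most two intervals. Neither interval can contain two support points, since it would then contain two consecutive atoms, contrary to \eqref{gap}. The remaining support points are zeros of $\psi$, and there are at most two of these. So the support is finite.

Suppose that there are three consecutive atoms. By \eqref{gap}, $\psi$ is nonnegative at some point on each side of the middle atom. By strict concavity, it is positive at that atom. This contradicts \eqref{supp}. Hence $\pi$ has at most two atoms.

We can now prove \eqref{goal}. If $l\le g^\star(\kappa')$, then \eqref{ratios} gives $Z(x)\le e^{p^2(\Psi(l)+o(1))}$, and \eqref{Psi} applies.

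Suppose instead that $l>g^\star(\kappa')$. Since $g^\star(\kappa')\ge g(\alpha_s)$, the measure $\pi$ has two atoms. So $\pi=\nu[\delta,\omega]$ for some $0<\delta<1$ and $\omega>\alpha_s\delta$. By convexity, $\int g\,d\nu[\delta,\omega]$ increases with $\omega$, and therefore $\omega>\Omega_\delta(\kappa')$. Let $\Pi$ project onto the coordinates with $x_i>\alpha_s$. By \eqref{conc}, $\Tr(\Pi P)/p\to\omega$ under $\PP^*$. Fix $\omega'\in(\Omega_\delta(\kappa'),\omega)$. Using $\Theta\le1$ and Lemma~\ref{jac}, we get
\[
Z(x)\le2\,\PP(\Tr\Pi P\ge\omega'p)\le e^{-(\kappa'-o(1))p^2}.
\]
This proves \eqref{goal}, and with it Proposition~\ref{two}.

\subsection{Proof of Theorem~\ref{main}}
Let $\nu$ be $\kappa$-feasible. Put $s=s(m(\nu))$ and $\gamma=(1+s)/(s\rho^2)>1$. Take
\[
g(x)=-f_s(x)=-\frac1s+\frac1{s^2\rho^2(\gamma-x)},\qquad\text{so that}\quad
D(x,y)=s^2\rho^2\,\frac{(\gamma-x)^2(\gamma-y)^2}{(\gamma-x)+(\gamma-y)} .
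\]
For $w'>0$, the function $w^2/(w+w')=w-w'+w'^2/(w+w')$ is convex in $w>0$. Hence Proposition~\ref{two} applies. It gives a $\delta$ with $\int f_s\,d\nu_{\delta,\kappa}\le\int f_s\,d\nu=m(\nu)$. By \eqref{order}, $m(\nu_{\delta,\kappa})\le m(\nu)$. Lemma~\ref{red} now gives the lower bound in \eqref{formula}.

For the upper bound, fix $\delta$. If $\nu_{\delta,\kappa}$ is a point mass, a fixed $\Pi$ with $c_1=c_2=1-\rho^2\alpha_s$ suffices. Otherwise, convexity gives $I_\delta(\omega)<\kappa$ for $\alpha_s\delta<\omega<\Omega_\delta(\kappa)$. The overlap has the same law whether $\Pi$ or $P$ is the random projection. So Lemma~\ref{code} applies, and we let $\omega\uparrow\Omega_\delta(\kappa)$.

\subsection{Precise Analysis of Small Budgets}
We return to general $\sigma_s$. The next lemma shows that, to first order, the costs of different directions add up.
\begin{lema}[Weak Tilts]\label{tilt}
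Let $X$ be a Haar conjugate of a matrix in $\cT_p$. For $b\in[-R,R]^p$ with $\sum_ib_i^2\le\eps p$, put
\[
\Phi(b)=\frac2{p^2}\log\E\exp\Big\{\frac p2\sum_ib_i(X_{ii}-\xb)\Big\}.
\]
Uniformly in $b$ and in the matrix, up to terms that vanish as $p\to\infty$,
\[
\Phi(b)\le C_0\eps\qquad\text{and}\qquad\Phi(b)\le\frac1p\sum_iJ^\circ(b_i)+o(\eps).
\]
Here $C_0$ is an absolute constant, and $o(\eps)$ refers to $\eps\to0$ with $R$ fixed.
\end{lema}
\begin{IEEEproof}
The sum $\sum_ib_iX_{ii}$ is $2\sqrt{\eps p}$-Lipschitz in the rotation. Concentration gives the first bound.

For the second, fix $\eta>0$. At most $\eps p/\eta^2$ indices have $|b_i|>\eta$. Reveal the corresponding rows of the rotation one at a time. By \eqref{rank1}, these indices contribute at most $p^{-1}\sum_{|b_i|>\eta}J^\circ(b_i)+o(\eps)$.

Given those rows, the remaining principal block has dimension $p'\ge(1-\eps/\eta^2)p$ and a conjugation-invariant law. By interlacing, its spectral mean and variance are $\xb+O(\eps/\eta^2)$ and $v'=v+O(\eps/\eta^2)$. Centering at the exact mean instead of $\xb$ changes $\Phi$ by $O(\eps^{3/2}/\eta^2)$. Call the resulting traceless block $X'$, and let $B$ be the diagonal matrix of the remaining $b_i$.

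Let $\phi(t)=\log\E e^{\frac{pt}2\Tr BX'}$, and let $\E_t$ be the tilted expectation. Put $F=\norm{BX'-X'B}_F$. Identity \eqref{ward} reads $\E_t[X'_{ii}-X'_{jj}]=pt(b_i-b_j)\,\E_tX_{ij}'^2$. Multiplying by $b_i-b_j$ and summing gives
\[
\phi'(t)=\frac{p^2t}{4p'}\,\E_tF^2 .
\]
By symmetry, $\E_0F^2\le2v'\Tr B^2\cdot p'/(p'-1)$. The function $F$ is $4\eta$-Lipschitz in the rotation. For $0\le t\le1$, the tilted law has relative entropy $t\phi'(t)-\phi(t)\le\phi(2t)=O(\eps p^2)$. Concentration and the entropy inequality therefore give $\E_t(F-\E_0F)^2=O(\eta^2\eps p)$. Hence $\E_tF^2\le\E_0F^2+O(\eta\eps p)$. Integrating in $t$,
\[
\frac{2\phi(1)}{p^2}\le\frac{v\Tr B^2}{2p}+O(\eta\eps)+o(\eps)=\frac1p\sum_{|b_i|\le\eta}J^\circ(b_i)+O(\eta\eps)+o(\eps).
\]
This bound is uniform in the revealed rows, so the two contributions add. Finally, let $\eta\to0$ slowly as $\eps\to0$.
\end{IEEEproof}

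We now prove Theorem~\ref{small}. Let $\Delta(x)=(x-\xb)^2/[1-\beta(x-\xb)]$, so that $J=\Lambda\Delta$. Direct expansion gives
\[
f_{s_0}(x)=f_{s_0}(\xb)+f_{s_0}'(\xb)(x-\xb)-\frac{\rho^4s_0}{(1+s_0c_0)^3}\,\Delta(x).
\]
The same formula holds at every $s$, with continuously varying coefficients. The derivative of $f_{s(m)}(\xb)$ at $m_0$ is $m_0^2s_0^2/\alpha_t$. Linearizing \eqref{mdef}, we find that measures with mean $\xb$ and vanishing variance satisfy
\begin{equation}\label{lin}
m(\nu)=m_0-(\Gamma+o(1))\int\Delta\,d\nu .
\end{equation}

\emph{Lower bound.} Let $\nu$ be $\kappa$-feasible, and rotate so that $\E_{Q_p}X=\operatorname{diag}(x)$. Jensen's inequality and the density bound on $Q_p$ give
\[
\frac1p\sum_ib_i(x_i-\xb)\le2\kappa+\sup_{\cT_p}\Phi(b)+o(1).
\]
With $b_i=(x_i-\xb)/(2C_0)$, the first bound of Lemma~\ref{tilt} shows that $\nu$ has variance $O(\kappa)$.

Next, take $b_i=b(x_i)$, where $b$ is $J'$ clipped to $[-R,R]$ and extended continuously by constants. Then $|b(x)|\le C_R|x-\xb|$, so the second bound applies with $\eps=O(\kappa)$. It gives
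\[
\int J_R\,d\nu\le2\kappa+o(\kappa),\qquad J_R(x)=b(x)(x-\xb)-J^\circ(b(x)).
\]
The function $J_R$ equals $J$ where $|J'|\le R$, and it continues along the tangent lines outside. Since $J$ diverges at $e_\pm$ and $\Delta$ is bounded, a large fixed $R$ gives $J_R\ge\min(\Lambda,2\Lambda^\star)\Delta$ on $[e_-,e_+]$. Therefore
\begin{equation}\label{key}
\int\min(\Lambda,2\Lambda^\star)\,\Delta\,d\nu\le2\kappa+o(\kappa),
\end{equation}
uniformly over feasible $\nu$. Together with \eqref{lin} and Lemma~\ref{red}, this proves the lower bound in \eqref{slope}.

If $\nu_\kappa$ attains \eqref{slope}, then $\Lambda^\star\int\Delta\,d\nu_\kappa=2\kappa+o(\kappa)$. Subtracting this from \eqref{key} proves (b).

\emph{Upper bound.} Fix $x\in(\xb,e_+)$. Build a uniform projection from $\lceil\delta p\rceil$ successive orthonormal vectors. By \eqref{rank1}, all of them satisfy $u^\top Xu\ge x$ with probability at least $\exp\{-\delta p^2(J(x)+o(1))/2\}$, where $o(1)$ vanishes as $p\to\infty$ and $\delta\to0$. Lemma~\ref{code} thus applies with $\omega=\delta x$ and $\delta=(2-o(1))\kappa/J(x)$. The resulting profile satisfies
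\[
\int\Delta\,d\nu\ge\delta\Delta(x)=(2-o(1))\kappa/\Lambda(x).
\]
For $x<\xb$, use the lower tail and let $\Pi$ be the complementary projection. Optimizing over $x\ne\xb$ and applying \eqref{lin} proves \eqref{slope} and (a).

\subsection{Phase Transitions}
We prove Proposition~\ref{phase}. As $\rho$ grows, $c_0$ and $m_0$ decrease. Hence $\beta=\rho^2/(1/s_0+c_0)$ increases strictly. The function $J$ does not depend on $\rho$.

Let $\xb+u$ and $\xb+u'$ minimize $\Lambda$ for the parameters $\beta<\beta'$, respectively. Multiplying the two optimality inequalities gives
\[
(1-\beta u)(1-\beta'u')\le(1-\beta u')(1-\beta'u),
\]
which means $u\le u'$. So the minimizers move to the right as $\rho$ grows. The point $\xb$ is a minimizer for at most one $\beta$, since $\Lambda'(\xb)=0$ determines $\beta$. These two facts give the threshold $\rho_c$.

Now let $\sigma_s=0$. Then \eqref{J} becomes $J(x)=\alpha_s\log\frac{\alpha_s}x+(1-\alpha_s)\log\frac{1-\alpha_s}{1-x}$, and $J'(x)=(x-\alpha_s)/(x(1-x))$. With $u=x-\alpha_s$ and the increasing change of variable $w=u/(1-\beta u)$, we obtain
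\[
\Lambda=\int_0^1\Big[\frac1{\alpha_s+(\alpha_s\beta+r)w}+\frac1{1-\alpha_s+((1-\alpha_s)\beta-r)w}\Big]\,r\,dr .
\]
This is strictly convex in $w$, so the minimizer $x^\star$ is unique. Its logarithmic derivative at $w=0$ is $\chi-\beta$. Hence $x^\star-\alpha_s$ has the sign of $\beta-\chi$.

The profile $\nu_{\delta^\star,\kappa}$ is $\kappa$-feasible. To see this, use Lemma~\ref{jac} and condition $P$ on $\Tr(\Pi P)/p$ lying in a slowly shrinking neighborhood of $\Omega_{\delta^\star}(\kappa)$. By Theorem~\ref{main}, this profile attains \eqref{slope}. By Theorem~\ref{small}(b), one of its atoms tends to $x^\star$. If $x^\star\ne\alpha_s$, that atom has mass $O(\kappa)$. It is the upper atom if $x^\star>\alpha_s$, and the lower atom if $x^\star<\alpha_s$. This proves \eqref{chi}.

\section{Conclusion}\label{s:con}
For linear perceptrons with a noiseless source, the source weights and one subspace form an optimal message at every quadratic budget, and the optimal error has a scalar formula. At small budgets, subspace transfer remains optimal to first order for every noise level. Task similarity then decides whether the named directions should be protected or retrained.

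We have not determined the optimal message for noisy sources beyond first order, or for the nonlinear teachers of \cite{DL}. Our encoder searches an exponentially large codebook, and we do not know whether an efficient encoder attains the same error.

\section{Appendix: Proof of Lemma~\ref{jac}}
Write $\alpha$ and $\delta$ for the two ranks divided by $p$. Put $d_1=|\alpha-\delta|$, $d_2=|1-\alpha-\delta|$ and $r=(1-d_1-d_2)/2$. Assume first that $d_1$ and $d_2$ have positive limits.

The matrix $\Pi P\Pi$ has $(\alpha+\delta-1)_+p$ eigenvalues equal to one. It has $rp$ eigenvalues $\lambda_i$ in $(0,1)$, which form a real Jacobi ensemble \cite{muirhead}. After tilting by $e^{\frac{pt}2\Tr\Pi P}$ with $t>0$, their density is proportional to
\[
\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(d_1p-1)/2}(1-\lambda_i)^{(d_2p-1)/2}e^{pt\lambda_i/2}.
\]
For $y>0$, put $h=p^{-1}\sum_i(y+\lambda_i)^{-1}$. Integrate by parts against the vector field with components
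\[
\frac{\lambda_i(1-\lambda_i)}{y+\lambda_i}=1+y-\lambda_i-\frac{y(1+y)}{y+\lambda_i}.
\]
Locally uniformly in $y$, this gives
\[
\E_t\Big[y(1+y)h^2-r^2+d_1\big((1+y)h-r\big)-d_2(r-yh)+t\Big((1+y)r-y(1+y)h-\frac1p\sum_i\lambda_i\Big)\Big]=O(1/p).
\]
Let $W(y)=2h+d_1/y+d_2/(1+y)-t$, and let $F(y)$ be the expression in braces in \eqref{omega}. Completing the square in $h$ yields
\begin{equation}\label{loop}
4t\Big(\frac{\E_t\Tr\Pi P}p-\frac{\alpha+\delta}2\Big)=y(1+y)\,\E_tW(y)^2-F(y)+O(1/p).
\end{equation}
Dropping the square shows that $\liminf_p\E_t\Tr(\Pi P)/p\ge\omega_\delta(t)$.

For the reverse bound, note that $d_1/y-t\le W(y)\le1/y-t$. So $\E_tW(y_p)=0$ for some $y_p\in[d_1/t,1/t]$. On the convex set of ordered eigenvalues, the negative log-density has Hessian at least $\frac12(d_1p-1)I$. The Brascamp--Lieb variance inequality \cite{bl} then gives $\operatorname{Var}_tW(y_p)=O(p^{-2})$. Evaluating \eqref{loop} at $y_p$ shows that $\E_t\Tr(\Pi P)/p\to\omega_\delta(t)$. By bounded convergence,
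\begin{equation}\label{mgf}
L_\delta(t):=\lim_{p\to\infty}p^{-2}\log\E\,e^{\frac{pt}2\Tr\Pi P}=\frac12\int_0^t\omega_\delta(t')\,dt',\qquad t\ge0 .
\end{equation}

Changing the rank of $\Pi$ by $\eps p$ changes the normalized logarithm by at most $t\eps/2$. Since $\omega_\delta(t)$ is continuous in $\delta$, formula \eqref{mgf} extends to the cases $d_1\to0$ and $d_2\to0$. Negative $t$ is covered by replacing $\Pi$ with $I-\Pi$.

The function $L_\delta$ is differentiable away from $0$, because $\omega_\delta$ is continuous in $t$. It is differentiable at $0$, because concentration gives $L_\delta(t)=\alpha_s\delta t/2+O(t^2)$. The G\"artner--Ellis theorem gives the large deviation principle, with $I_\delta(\omega)=\sup_t[t\omega/2-L_\delta(t)]$.

For $\omega\ge\alpha_s\delta$, only $t\ge0$ matters in this supremum. So $I_\delta(\omega)\le\kappa$ is equivalent to $\omega\le\Omega_\delta(\kappa)$. The function $\Omega_\delta(\kappa)$ is $1$-Lipschitz in $\delta$ and concave in $\kappa$, which gives continuity of $\nu_{\delta,\kappa}$ for $0<\delta<1$. Continuity at $\delta\in\{0,1\}$ holds because $\nu_{\delta,\kappa}$ is supported in $[0,1]$ and has mean $\alpha_s$.

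\end{document}
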